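# Minimal Syntax Identification without Computing Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Bailly, Leblond and Gábor (2023): the plug-in estimator of abstraction is consistent, and maximizing it identifies a minimal syntax. We observe that a mapping factorizes a distribution exactly when the distribution is a function of the bag of words times a function of the category sequence. This form survives pointwise limits, so the theorem follows from Fatou's lemma and the law of large numbers. The proof needs no formula for the projection, no counting of permutations, no auxiliary random permutation and no theorem on entropy estimation. It covers countable vocabularies, unbounded sentence lengths, and every distribution for which abstraction is defined. We also spell out the conditions implicit in the original statements and show that none can be removed.

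## 1 Introduction

A corpus records both which words occur together and how they are ordered. Bailly, Leblond and Gábor (2023), henceforth BLG, call a classification of the vocabulary a *minimal factorization* when it accounts for the order and says nothing about the choice of words. Their *abstraction* score measures how close a classification comes to this ideal. Their main theoretical result (Proposition 1 and Corollary 1) says that the score can be estimated from a sample, and that its empirical maximizer recovers a minimal syntax.

The difficulty is that abstraction involves an optimization over distributions on an infinite set, where even entropy is discontinuous. BLG proceed in four stages:

1. They evaluate the constant in the definition of factorization by counting permutations (their Lemma 3).
2. They solve the optimization in closed form (Lemmas 5–7).
3. They introduce a joint law on sentences and permutations to turn the optimum into conditional entropies (Lemmas 8–9).
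4. They apply the consistency theorem for entropy of Antos and Kontoyiannis (2001).

We show that the optimization need not be solved. It is enough that a nonzero limit of factorized distributions is again factorized after normalization, and this can be read off a product form (Lemma 1). One limit argument (Lemma 2) then handles every term of the score, including the entropies. The only outside facts used are Fatou's lemma, the strong law of large numbers and Gibbs' inequality. Complete proofs are in the Appendix.

### 1.1 Related work

The separation of order from co-occurrence was proposed by Bailly and Gábor (2020). All the definitions below, and the theorem, are due to BLG. Theirs is the only earlier proof that we know of.

Our limit argument belongs to the theory of maximum likelihood begun by Wald (1949) and Kiefer and Wolfowitz (1956). Its closest precedent is the method of Seo and Lindsay (2013), as presented and extended by Nguyen (2017): extract a sub-probability limit of the fitted distributions and apply Fatou's lemma. There the true distribution belongs to the model. Here it need not, which is why we must check that the limit stays in the model. Cotterell (2026) treats misspecified language models under compactness and domination assumptions. Harrison and Kontoyiannis (2008) connect plug-in estimation with maximum likelihood in the setting of rate-distortion theory. For the identity mapping, our Lemma 2 reproves the finite-entropy case of the theorem of Antos and Kontoyiannis.

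Lemma 1 is a variant of the usual product criterion for conditional independence (Lauritzen, 1996). The related fact that finite decomposable graphical models are closed under limits appears in Geiger et al. (2006). BLG also write a factorized distribution as a product, with prescribed factors (their Corollary 2). Our contribution is to notice that arbitrary factors will do, and that this lets the classical argument replace all four stages above.

## 2 Syntactic Representation

### 2.1 Properties of a partition

The vocabulary $A$ is nonempty and at most countable, and $A^+$ is the set of nonempty finite sequences over it. A mapping $f:A\to B$ assigns categories to words, and we may take $B=f(A)$. A probability conditioned on a null event is read as $0$.

| Symbol | Meaning |
|---|---|
| $f(w)$ | the category sequence $f(w_1)\dots f(w_n)$ |
| $f[w]$ | the set of $v\in A^+$ with $f(v)=f(w)$ |
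| $\langle\!\langle S\rangle\!\rangle$ | the set of all reorderings of members of $S\subseteq A^+$ |
| $\langle\!\langle w\rangle\!\rangle$ | the *bag* of $w$, that is, $\langle\!\langle \{w\}\rangle\!\rangle$ |
| $p\circ f^{-1}$ | the law of $f(w)$ when $w$ has law $p$ |
| $z$, $id$ | the constant mapping and the identity |

Table 1: Notation

A function on $A^+$ is *symmetric* if it is constant on each bag.

**Definition 1.** The mapping $f$ *factorizes* a distribution $q$ if, for some function $\lambda$ and all $w\in A^+$,
$$q(w\mid\langle\!\langle w\rangle\!\rangle)=\lambda(\langle\!\langle w\rangle\!\rangle)\;q(f[w]\mid\langle\!\langle f[w]\rangle\!\rangle).$$
We write $\mathcal F_f$ for the set of distributions that $f$ factorizes.

**Definition 2.** The mapping $f$ is *minimal* for $p$ if $p(w\mid f[w])=p(w\mid A^{|w|})$ for all $w\in A^+$. If it also factorizes $p$, it is a *minimal factorization* of $p$.

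**Product form.** The conditional probabilities in Definition 1 can be dispensed with.

**Lemma 1.** A distribution $q$ belongs to $\mathcal F_f$ if and only if
$$q(w)=c(w)\,b(f(w))\qquad(w\in A^+)\tag{1}$$
for some symmetric $c:A^+\to[0,\infty)$ and some $b:B^+\to[0,\infty)$. In that case both factors can be chosen with values in $[0,1]$.

In particular, $\mathcal F_z$ consists of the symmetric distributions. It is contained in every $\mathcal F_f$ (take $b=1$), and $\mathcal F_{id}$ contains all distributions (take $c=1$).

### 2.2 Induced grammar

**Definition 3.** The *syntax* induced by $p$ and $f$ is $\mathcal G(p,f)=\{w: p(f[w])>0\}$. The set $G^*(p)$ of *minimal syntaxes* consists of those induced by minimal factorizations of $p$.

**Example 1.** Adapting BLG's running example, give probability $1/2$ to each of *birds sing songs* and *cooks bake pies*, and let $f$ send each word to its position. Then (1) holds with $c=1/2$ on the two observed bags, $c=0$ elsewhere, and $b$ the indicator of the pattern $123$. As this is the only observed pattern, $f$ is minimal. The induced syntax has eight sentences, including *birds bake songs*.

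## 3 Geometry of Information

### 3.1 Structural and contextual information

Write
$$H(p\parallel q)=\sum_{w:\,p(w)>0}p(w)\log\frac1{q(w)}\in[0,\infty],\qquad H(p)=H(p\parallel p).$$
Gibbs' inequality states that $H(p\parallel q)\ge H(p)$ for all distributions $p,q$, and that when $H(p)<\infty$, equality forces $q=p$. Put
$$h_f(p)=\inf_{q\in\mathcal F_f}H(p\parallel q).$$
BLG denote this value by $H(p\parallel p_{|f})$, where the projection $p_{|f}$ is the minimizer.

**Definition 4.** The *structural* and *contextual information* of $f$ are
$$i_s(p\parallel f)=h_z(p)-h_f(p),\qquad i_c(p\parallel f)=H(p\circ f^{-1})-H(p\circ z^{-1}).$$

The first difference is a real number only if $h_z(p)<\infty$. Conversely, this condition makes every term finite, because
$$H(p\circ f^{-1})\le H(p)=h_{id}(p)\le h_f(p)\le h_z(p).\tag{2}$$
Here we used $p(f[w])\ge p(w)$, Gibbs' inequality, and $\mathcal F_z\subseteq\mathcal F_f\subseteq\mathcal F_{id}$.

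Thus **$h_z(p)<\infty$ is exactly the condition under which Definition 4 makes sense.** It holds for every finitely supported $p$: take $q$ uniform on the union of the bags meeting the support. It also holds when $A$ is finite and the mean sentence length is finite: take $q(w)=(2|A|)^{-|w|}$.

### 3.2 Estimation from a sample

Let $W_1,W_2,\dots$ be independent with law $p$, and let $\hat p_N$ be the empirical distribution of the first $N$ of them. Since $H=h_{id}$, one statement covers all the terms of Definition 4.

**Lemma 2.** If $h_f(p)<\infty$, then the infimum defining it is attained, and $h_f(\hat p_N)\to h_f(p)$ almost surely.

## 4 Abstraction

In this section $d$ is any metric on $\mathbb R^2$ that is continuous for the usual topology, for example one given by a norm.

**Definition 5.** For $h_z(p)<\infty$, set
$$t_f=(i_s(p\parallel f),\,i_c(p\parallel f)),\qquad t^*=(i_s(p\parallel id),\,0).$$
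The *abstraction* of $f$ is $\alpha_d(p\parallel f)=e^{-d(t_f,t^*)}$.

### 4.1 Minimal Syntax Identification

**Proposition 1.** For every distribution $p$ whose abstraction is defined, and every mapping $f$,
$$\alpha_d(\hat p_N\parallel f)\longrightarrow\alpha_d(p\parallel f)\quad\text{almost surely.}$$

**Corollary 1.** Suppose in addition that $A$ is finite and that $p$ has a minimal factorization. Let $f_N$ be any maximizer of $\alpha_d(\hat p_N\parallel\cdot\,)$. Almost surely, $f_N$ is a minimal factorization of $p$ for all large $N$. In particular,
$$\lim_{N\to\infty}\mathbf P\big[\mathcal G(p,f_N)\in G^*(p)\big]=1.$$

## 5 Counterexamples

BLG leave three conditions implicit: a minimal syntax exists, the metric is continuous, and the coordinates of $p$ are defined. Corollary 1 becomes false if any one is dropped, so stating them does not weaken the theorem. In each example $A=\{0,1\}$, whose only partitions are those of $z$ and $id$. The Appendix gives the details.

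**Example 2 (existence).** If $p(00)=p(01)=1/2$, then $G^*(p)$ is empty.

For the next two examples, draw an integer $L\ge1$, and then a uniformly random string with $L$ zeros and $L$ ones. Let $p$ be the law of this string.

**Example 3 (continuity).** Let $L=1$, and let $d(x,y)=1+|x_1-y_1|$ for $x\ne y$. The conclusions of Proposition 1 and Corollary 1 both fail.

**Example 4 (finite coordinates).** Let $d$ be Euclidean and $\mathbf P[L\ge k]=k^{-1/2}$ for integers $k\ge1$. Then $h_z(p)=\infty$. A minimal syntax exists and the empirical scores are defined. Yet for every $N\ge5$, the maximizer induces a syntax outside $G^*(p)$ with probability at least $1-1/e$.

## 6 Conclusion

Both coordinates of the information space are differences of optimal cross-entropies. These can be estimated consistently because the product form of factorized distributions passes to the limit. The argument also removes an integrability requirement. BLG's proof expresses $i_s$ as a difference whose first term equals $\mathbf E\log(|W_1|!)$, and our proof does not need this moment to be finite.

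## 7 Limitations

Like the original proof, ours gives neither a rate of convergence nor an efficient search over partitions. BLG's formula for the projection remains the practical way to compute the score. We do not consider alternative definitions of the coordinates for distributions with $h_z(p)=\infty$.

## Appendix – Proofs and complements

**Proof of Lemma 1.** A permutation $\sigma$ of the positions maps $f[w]$ bijectively onto $f[\sigma w]$. Hence both conditioning events in Definition 1 depend only on the bag of $w$, and the definition says:

$(*)$ *On each bag of positive mass, $q(w)$ is a constant multiple of $q(f[w])$.*

Assume $(*)$. Let $c$ equal this constant on each such bag and $0$ elsewhere, and let $b=q\circ f^{-1}$. Then (1) holds and $0\le b\le1$. Also $0\le c\le1$, since a bag of positive mass contains some $w$ with $0<q(w)\le q(f[w])$.

Assume (1). The function $s(w)=\sum_{v\in f[w]}c(v)$ is symmetric, by the same bijection, and $q(f[w])=s(w)\,b(f(w))$. On a bag of positive mass, evaluating at a point where $q(w)>0$ shows that $0<s<\infty$. On that bag $q(w)=(c/s)\,q(f[w])$ with $c/s$ constant, which is $(*)$. □

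**Proof of Lemma 2.** We first show:

$(**)$ *If distributions $p_N$ converge pointwise to $p$ and $\ell=\liminf h_f(p_N)$ is finite, then $H(p\parallel r)\le\ell$ for some $r\in\mathcal F_f$.*

Along a subsequence, choose $q_N\in\mathcal F_f$ with $H(p_N\parallel q_N)\to\ell$. By Lemma 1, $q_N=c_N\cdot(b_N\circ f)$ with factors in $[0,1]$. Their domains are countable, so along a further, diagonal subsequence, $c_N\to c$ and $b_N\to b$ pointwise. The limit $c$ is symmetric. Put $q=c\cdot(b\circ f)$. Fatou's lemma, applied to two series of nonnegative terms, gives
$$m:=\sum_w q(w)\le1,\qquad\sum_{w:\,p(w)>0}p(w)\log\frac1{q(w)}\le\ell.$$
The second bound forces $m>0$. Then $r=q/m$ lies in $\mathcal F_f$ by Lemma 1, and $r\ge q$ gives $H(p\parallel r)\le\ell$. This proves $(**)$.

Taking $p_N=p$ yields $r\in\mathcal F_f$ with $H(p\parallel r)=h_f(p)$. For this $r$, the strong law of large numbers gives, almost surely,
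$$h_f(\hat p_N)\le H(\hat p_N\parallel r)=\frac1N\sum_{i=1}^N\log\frac1{r(W_i)}\longrightarrow h_f(p).$$
Since $A^+$ is countable, the strong law also gives $\hat p_N\to p$ pointwise, almost surely. So $(**)$ yields $\liminf h_f(\hat p_N)\ge h_f(p)$. □

**Proof of Proposition 1.** The coordinates of $t_f$ and $t^*$ are differences among the five numbers
$$h_z(p),\quad h_f(p),\quad h_{id}(p),\quad h_{id}(p\circ f^{-1}),\quad h_{id}(p\circ z^{-1}),$$
which are finite by (2). Lemma 2 shows that their plug-in estimates converge almost surely. For the last two, apply it to the i.i.d. samples $f(W_i)$ and $z(W_i)$, whose empirical distributions are $\hat p_N\circ f^{-1}$ and $\hat p_N\circ z^{-1}$. Continuity of $d$ finishes the proof. □

**Proof of Corollary 1.** We have $\alpha_d(p\parallel f)\le1$, with equality exactly when $t_f=t^*$.

The first coordinates agree exactly when $h_f(p)=H(p)$. As the infimum is attained, Gibbs' inequality makes this equivalent to $p\in\mathcal F_f$. The second coordinates agree exactly when
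$$i_c(p\parallel f)=\sum_{w:\,p(w)>0}p(w)\log\frac{p(A^{|w|})}{p(f[w])}$$
vanishes. Its terms are nonnegative, so this means $p(f[w])=p(A^{|w|})$ whenever $p(w)>0$, which is Definition 2. Hence $\alpha_d(p\parallel f)=1$ exactly for the minimal factorizations.

Scores depend on $f$ only through its partition of $A$, and there are finitely many partitions. By Proposition 1, almost surely all their empirical scores converge. The limit is $1$ for the minimal factorizations, of which there is at least one, and less than $1$ for the others. So for all large $N$, every maximizer is a minimal factorization. □

This completes the proof of the theorem. The remaining paragraphs concern only Section 5.

**Details of Example 2.** The distribution is not symmetric, so $z$ does not factorize it. Two strings of the same length have positive mass, so $id$ is not minimal.

**Details of Examples 3 and 4.** In both, $p$ is symmetric, so $z$ is a minimal factorization, while $id$ is not minimal. Thus $G^*(p)=\{\mathcal G(p,z)\}$. The string $00$ lies in $\mathcal G(p,z)$ but not in $\mathcal G(p,id)$, so identification fails whenever $id$ is selected. For a sample, put
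$$u=h_z(\hat p_N)-H(\hat p_N),\qquad v=i_c(\hat p_N\parallel id).$$
The empirical points are $t_z=(0,0)$, $t_{id}=(u,v)$ and $t^*=(u,0)$.

In Example 3, $d$ is a metric, being the discrete metric plus a pseudometric. For odd $N$, the distribution $\hat p_N$ is not symmetric, so $u>0$ by Lemma 2 and Gibbs' inequality. Therefore
$$\alpha_d(\hat p_N\parallel z)<e^{-1}\le\alpha_d(\hat p_N\parallel id),$$
although $\alpha_d(p\parallel z)=1$.

In Example 4, a string with $L$ zeros and $L$ ones has $\binom{2L}{L}\ge2^L$ reorderings. A symmetric distribution therefore gives it mass at most $2^{-L}$, and so $h_z(p)\ge\mathbf E[L]\log2=\infty$. With probability $1-(1-1/N)^N\ge1-1/e$, some sampled string has $L\ge N^2$, and then $h_z(\hat p_N)\ge N\log2$. Since $0\le v\le H(\hat p_N)\le\log N$, on this event we have, for $N\ge5$,
$$d(t_z,t^*)=u\ge N\log2-\log N>\log N\ge v=d(t_{id},t^*).$$
Hence $id$ is selected.
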